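# The shortest path problem with objective value gaps is fixed-parameter tractable in undirected graphs with positive lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for a shortest simple path between two vertices whose length avoids given intervals, called gaps. The graph is undirected, has $n$ vertices, and its edge lengths are positive integers in binary encoding. If the gaps contain $k$ integers, in arbitrary positions, the problem is solved deterministically with $f(k)n^6$ arithmetic operations. The function $f$ is computable, but we give no explicit bound on it. The $k$ smallest distinct lengths of simple paths can be listed within a bound of the same form. To our knowledge, polynomial algorithms for general lengths have been published only for the first two of these values. Exponential dependence on $k$ is unavoidable under the Exponential Time Hypothesis.

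**Keywords:** forbidden objective values, next-to-shortest path, detours, fixed-parameter tractability, indiscernible sequences.

## 1 Introduction

A solution can be unacceptable solely because of its objective value. Dolgui, Kovalyov and Quilliot [4] studied this restriction for the knapsack problem and proposed to carry it over to paths and other graph structures; see also their paper [5]. For simple paths in a graph with cycles, a new obstacle appears. Dynamic programming produces walks, and deleting a cycle from a walk of allowed length can move its length into a gap.

Let $G$ be an undirected graph with $n$ vertices, no parallel edges, positive integer edge lengths $w$, and two vertices $s\ne t$. All paths in this paper are simple. We write $w(P)$ for the length of a path $P$, and $P[x,y]$ for its part between $x$ and $y$.

**Problem Path-Gaps:** minimize $w(P)$ over the $s$–$t$ paths $P$ with $w(P)\notin F$, where $F$ is a given union of intervals of integers.

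We call $k=|F|$ the *measure* of the gaps. Two situations illustrate the problem.

In the first, a convoy can neither wait on the road nor pass a junction twice, and its destination is closed at certain times. The earliest admissible arrival is sought.

In the second, a planner wants routes of the $k$ best different lengths. Enumerating paths in order of length is of no use here, because exponentially many paths can tie.

The case in which $F$ consists of the distance from $s$ to $t$ is the *next-to-shortest path* problem of Lalgudi and Papaefthymiou [11]. Krasikov and Noble [9] solved it in polynomial time for undirected graphs with positive lengths, and Wu [18] gave a near-linear algorithm. Chen, Wein and Zhang [3] recently solved it for directed graphs with positive lengths.

For unit lengths in undirected graphs, Bezáková, Curticapean, Dell and Fomin [2] proved that finding a path exceeding the distance by exactly $k$, or by at least $k$, is fixed-parameter tractable. Faster algorithms appear in [1, 8]. These results concern an interval of values adjacent to the distance. We know of no published polynomial algorithm for the third smallest path length in a weighted undirected graph.

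We prove that Path-Gaps is fixed-parameter tractable in $k$, for arbitrary positive lengths and arbitrary positions of the gaps. Section 2 gives a lower bound and a reduction. Section 3 presents the algorithm. Its running time rests on an exchange theorem for paths, which is proved in Section 4. Section 5 lists consequences and open questions.

## 2 Computational complexity

**Proposition 1** *Deciding feasibility of Path-Gaps is NP-complete for unit lengths and one gap of measure less than $n$. Under the Exponential Time Hypothesis, it cannot be done in $2^{o(k)}n^{O(1)}$ time.*

Indeed, with the gap $[1,n-2]$ the feasible solutions are the Hamiltonian $s$–$t$ paths. Thus a polynomial bound on the measure of the gaps does not help, and fixed-parameter tractability is the natural goal.

**Problem Next:** given numbers $\theta$ and $k$ such that the $s$–$t$ paths of length at most $\theta$ have at most $k$ distinct lengths, find a shortest $s$–$t$ path longer than $\theta$, or report that none exists.

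**Proposition 2** *The $k+1$ smallest distinct lengths of $s$–$t$ paths, and a solution of Path-Gaps, can be found by solving at most $k+1$ instances of Next with parameter $k$.*

Start with $\theta=0$ and repeatedly replace $\theta$ by the length just found. Among $k+1$ distinct lengths, one is allowed.

## 3 Problem with a bounded measure of gaps

Let $D$ be the optimal value of Next, with $D=\infty$ if there is no solution, and put $K=k+1$. Call an $s$–$t$ path *short* if its length is at most $D$. Our structural results use only the following property:

$$\text{short paths have at most } K \text{ distinct lengths.}\tag{1}$$

### 3.1 Reduction to concatenations of shortest paths

Break ties between edge sets of equal length by giving the $i$-th edge a secondary length $2^i$. Any two connected vertices are then joined by a unique best path, called a *geodesic*. Subpaths of geodesics are geodesics, so the intersection of two geodesics is empty or connected.

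A *piece* is a nontrivial geodesic or a single edge. There are $O(n^2)$ pieces, and the intersection of two pieces has at most two components.

Let $\rho$ be the Ramsey number for three colours and cliques of size $2K+1$. Put $g=2(6K\rho)^2$.

**Lemma 1** *Let $P$ be a short path, $A$ an initial part of $P$, and $\Gamma$ a subpath of the remainder. Either of $A,\Gamma$ may be absent. There is an $s$–$t$ path of the same length which starts with $A$, contains $\Gamma$, and otherwise consists of at most $g$ pieces.*

**Proof.** Among the paths of this length which start with $A$ and contain $\Gamma$, take the one of least secondary length and call it $P$. Identify its vertices with their distances from $s$ along $P$.

Outside $A$ and $\Gamma$ there are at most two subpaths. Repeatedly cut off from them a minimal initial part which is not a geodesic. Each such part consists of at most two pieces. If the lemma fails, we obtain $(6K\rho)^2$ edge-disjoint parts $I_i=[\alpha_i,\beta_i]$, numbered along $P$. Let $Z_i$ be the geodesic from $\alpha_i$ to $\beta_i$.

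A *bridge* is a path which has its ends $p,q$ on $P$ and shares no other vertex and no edge with $P$. Its *saving* is $|q-p|$ minus its length. If $Z_i$ had no bridge of positive saving, then $w(Z_i)\le w(I_i)$ would force it to meet $P$ in increasing order within $I_i$, and to have the same length as $I_i$. Substituting it for $I_i$ would contradict the choice of $P$.

By the Erdős–Szekeres theorem, keep $6K\rho$ parts with monotone lengths and renumber them. Suppose that the lengths are nondecreasing; the other case is symmetric. Take the last bridge of positive saving on $Z_i$. Let $r_i$ be its length, $p_i$ its end closer to $\beta_i$ along $Z_i$, and $q_i$ its other end. Then $r_i+|p_i-\beta_i|\le w(I_i)$, and hence

$$J_i=[p_i-r_i,\;p_i+r_i]\subseteq[\alpha_i,\;\beta_i+w(I_i)].$$

After keeping every third bridge, the intervals $J_i$ are pairwise disjoint. By (1), at least $\rho$ of these bridges have the same saving $\sigma$ and have $q_i$ on the same side of $p_i$. Reversing $P$ if necessary, assume that $q_i=p_i+r_i+\sigma$. Both $p_i$ and $q_i$ increase with $i$. Ramsey's theorem gives $2K+1$ bridges for which one of three cases holds for all $i<j$.

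*Case (1): bridges $i$ and $j$ share an inner vertex.* Switching at the first such vertex of bridge $i$ gives a bridge from $p_i$ to $q_j$. Its saving is $\sigma+\eta-\xi$ for some $\xi\in J_i$ and $\eta\in J_j$. Thus $K$ nested pairs $(i,j)$ give $K$ distinct positive savings.

*Case (2): they share no inner vertex, and $q_i\le p_j$.* Using $0,1,\dots,K$ of the bridges gives $K+1$ lengths.

*Case (3): they share no inner vertex, and $p_j<q_i$.* Traverse bridges $1,2,\dots,2l+1$ alternately forwards and backwards, moving forwards along $P$ between them. The resulting path has length

$$w(P)-\sigma+2(r_2+r_4+\dots+r_{2l}),\qquad l=0,\dots,K.$$

Since the $J_i$ are disjoint, the last term is at most $p_{2K+1}-p_1-r_1<\sigma$.

In each case there are $K+1$ distinct lengths of short paths, contrary to (1). ∎

Guessing the ends of the pieces would put $g$ into the exponent of $n$. It would also leave a disjoint shortest paths problem, which is polynomially solvable for a fixed number of terminals but W[1]-hard [12, 19]. We avoid both difficulties by keeping only boundedly many partial solutions at each vertex. The following exchange theorem makes this possible.

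**Theorem 1** *There is a computable function $N(K,\gamma)$ with the following property. Suppose that an undirected graph with positive lengths satisfies (1). Let $P_1,\dots,P_N$, where $N=N(K,\gamma)$, be short paths through a vertex $v$, any two of which intersect in at most $\gamma$ components. Then, for some $i<j$, both $P_i[s,v]P_j[v,t]$ and $P_j[s,v]P_i[v,t]$ are simple paths.*

### 3.2 A fixed-parameter algorithm for the problem Next

The algorithm follows the idea of representative families of Monien [14]. The usual size bounds for such families depend on the number of vertices in a path, which is unbounded here. We therefore need a different selection rule.

Let $A$ be an $s$–$v$ path avoiding $t$, and let $\Gamma$ be a piece. A *completion of $A$ through $\Gamma$* is an $s$–$t$ path $AC$ with $\Gamma\subseteq C$.

There is no completion if $\Gamma$ meets $A-v$ or has $v$ or $t$ as an inner vertex. Otherwise, delete $A-v$ and the edges and inner vertices of $\Gamma$. A shortest completion is then given by two disjoint paths of minimum total length, possibly trivial, from $\{v,t\}$ to the ends of $\Gamma$. This minimum cost flow problem takes $O(n^2)$ operations [16].

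**Algorithm Extend**

**Step 1 (Initialization)** Compute all pieces. Put the trivial path into the list $L_0(s)$. All other lists $L_r(v)$ are empty.

**Step 2 (Recursion)** For $r=1,\dots,g$ and each $v\ne s$, form the *candidates*: all paths obtained by appending a piece from some vertex $u$ to $v$ to a member of $L_{r-1}(u)$. If $v=t$, record the candidates longer than $\theta$. Otherwise, discard those containing $t$ and apply procedure Select to the rest, in nondecreasing order of length.

**Step 3 (Solution)** Return a shortest recorded path. If no path was recorded, report that there is no solution.

**Procedure Select** (for a candidate $A$ and the current list $L_r(v)$)

**Step 1** For every piece $\Gamma$, compute a shortest completion of $A$ through $\Gamma$, if one exists. If it is longer than $\theta$, record it. If its length is at most $\theta$, call $\Gamma$ *usable*.

**Step 2** Append $A$ to $L_r(v)$ if and only if one can choose at most $g$ usable pieces, and at most $k$ numbers smaller than $w(A)$, such that every path already in $L_r(v)$ either

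- meets a chosen piece in a vertex other than $v$, or
- has one of the chosen numbers as its length.

**Theorem 2** *In undirected graphs with positive lengths, algorithm Extend solves Next with $f(k)n^6$ arithmetic operations on numbers of polynomial size, where $f$ is computable.*

**Proof.** *Correctness.* Every recorded path is feasible. Suppose that a solution exists but no optimal path is recorded. By Lemma 1, some optimal path is a concatenation $\Gamma_1\cdots\Gamma_h$ of $h\le g$ pieces. Let $C_r=\Gamma_{r+1}\cdots\Gamma_h$, and let $v_r$ be its first vertex.

We show by induction that, for $r<h$, the list $L_r(v_r)$ contains a path $A$ such that $AC_r$ is optimal. This holds for $r=0$. For $r>0$, the induction hypothesis supplies a candidate $A$ with this property.

Each piece of $C_r$ has a shortest completion of length at most $D$. No optimal path is recorded, so all these pieces are usable. Now consider the paths $A'$ already in the list which avoid $C_r-v_r$. Each $A'C_r$ is a path of length at most $D$. If one of them is optimal, the induction step is complete. Otherwise, they all have length at most $\theta$. The numbers $w(A')$ then take at most $k$ values, all smaller than $w(A)$, and Select appends $A$.

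In round $h$ an optimal path is therefore recorded, a contradiction.

*Size of the lists.* Let $A_1,A_2,\dots$ be the members of $L_r(v)$ in order of insertion. For each $j$, number the pieces and the numbers which justified the insertion of $A_j$. Colour a pair $i<j$ by the position of a piece or number that accounts for $A_i$. This uses $g+k$ colours.

There is no triangle $i<j<l$ in the colour of a number. The choice for $l$ would give $w(A_i)=w(A_j)$, whereas the choice for $j$ would give $w(A_i)<w(A_j)$.

Consider a clique in the colour of a piece. Each $A_j$ in it has a usable piece $\Gamma^j$ which meets $A_i-v$ for all earlier $i$ in the clique. By Lemma 1, there is a short path $P_j$ which starts with $A_j$, contains $\Gamma^j$, and consists of at most $2g+1$ pieces. Any two of these paths intersect in at most $\gamma=2(2g+1)^2$ components, and $P_i[s,v]P_j[v,t]$ is never simple for $i<j$. By Theorem 1, the clique has fewer than $N(K,\gamma)$ members.

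Ramsey's theorem now bounds the size of every list by a computable function $M(k)$.

*Running time.* There are $O(gMn^2)$ candidates. Each requires $O(n^2)$ flow computations. The usable pieces meet at most $2^M$ different subsets of the list. Once these subsets are computed, Step 2 of Select takes a number of operations depending only on $k$. ∎

Together with Proposition 2, this gives the main result.

**Statement 1** *In undirected graphs with positive lengths, Path-Gaps with gaps of measure $k$ can be solved deterministically with $f(k)n^6$ arithmetic operations, for a computable function $f$. Paths of the $k$ smallest distinct lengths can be found within the same bound.*

## 4 Proof of the exchange theorem

The plan is as follows. A large counterexample contains a completely regular family of paths. In such a family, the place where an initial part of one path meets a final part of another must move with the indices. We show that it can be made to move along a shortest path, and then use this movement to produce too many lengths.

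### 4.1 Indiscernible systems of paths

Suppose that, for some $K$ and $\gamma$, there are counterexamples with arbitrarily many paths. We may take $D$ finite. Regard a weighted graph as a first-order structure with sorts for vertices, edge sets and numbers, and with constants $s,t,v,D$.

A sequence $(P_j)$ is *indiscernible* over a set of parameters if the truth of any first-order formula about $P_{j_1},\dots,P_{j_r}$ and the parameters depends only on the order of the indices. We use the standard consequence of Ramsey's theorem and compactness due to Ehrenfeucht and Mostowski [6]; see [17, Section 5.1], and [10] for an earlier algorithmic application. It yields a structure with these properties:

- It satisfies (1) and every first-order sentence true in all finite graphs with positive lengths.
- It contains an indiscernible sequence $(P_j)_{j\in\mathbb Q}$ of short paths through $v$. Any two of them intersect in at most $\gamma$ components and violate the conclusion of Theorem 1.

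We work in this structure. Its lengths lie in an ordered field. First-order facts about finite graphs remain valid, such as the existence of a first common vertex of two intersecting paths. The word "finite" keeps its ordinary meaning.

A *contact* of two paths is an end of a component of their intersection. A *system* is a sequence of short paths, indexed by an open interval of $\mathbb Q$ and indiscernible over finitely many parameters, in which any two members have finitely many contacts. The union of finitely many members has finitely many vertices of degree above two. Hence each contact, and each $s$–$t$ path in such a union, can be specified by a formula.

We may reverse the order of the indices. We may also restrict them to a subinterval and use members with outside indices as parameters.

An object with subscript $j$, or with subscripts $ij$ where $i<j$, is always defined from the corresponding members and the parameters by one fixed formula. If $x_{ij}$ does not depend on $i$, we write $x_j$. It can be treated as defined from $P_j$, because $i$ can be taken below all other indices under consideration. Four facts will be used repeatedly.

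**(F1)** An object $y_j$ is either constant or takes pairwise different values. A number $y_j$ is constant or strictly monotone. The same holds for each of two subscripts separately. In particular, a nonconstant vertex $x_j$ on a fixed path $R$ *moves* monotonically along $R$.

**(F2)** A number $y_j$ or $y_{ij}$ which is always the length of a short path is constant. Indeed, being the $r$-th smallest such length is a first-order property, and $r\le K$.

**(F3)** Suppose that $x_j$ moves within a subpath of $R$ of length at most $2\delta$, where $\delta>0$ is a parameter. Then $w(R[x_j,x_l])<\delta/r$ for every natural number $r$. Otherwise the opposite inequality would hold for all pairs, and $2r+1$ consecutive parts would be too long.

**(F4)** Suppose that $x_j$ moves along $R$. A vertex defined from the parameters and from members with indices outside $[j,l]$ does not lie on $R[x_j,x_l]$. Otherwise it would lie on $R[x_{j'},x_{l'}]$ for all $j\le j'<l'\le l$, and some of these subpaths are disjoint.

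The union of all subpaths $R[x_j,x_l]$ is the *window* of the moving vertex. *Cell $j$* is the set of vertices lying strictly between $x_i$ and $x_l$ for all $i<j<l$. The cells are disjoint and ordered along $R$. By (F4), a vertex $y_j$ of $R$ lies before the window, after the window, or in cell $j$. No constant vertex lies in the window.

A system has a *conflict* if all its members contain a parameter vertex $v$, and some other vertex precedes $v$ on one member and follows $v$ on another. Our sequence has a conflict. By (F2), all members of a system have the same length. Choose a system with a conflict whose length is smallest, and replace $D$ by this length. Property (1) is preserved, and

$$\text{no system of length less than } D \text{ has a conflict.}\tag{2}$$

### 4.2 A conflict on a shortest path

**Lemma 2** *Let $x_{ij}$ be a contact of $P_i$ and $P_j$ which depends on both indices. Suppose that $P_i[x_{ij},v]$ and $P_j[x_{ij},v]$ have length at most $2\delta$, for a parameter $\delta>0$. Let $Q$ be an $s$–$t$ path of length at most $D-\delta$ in the union of finitely many members. Then $Q$ contains no subpath $P_i[x_{ij},x_{ij'}]$ with $i<j<j'$.*

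**Proof.** Call such a subpath a *row*, and call $P_j[x_{ij},x_{i'j}]$, where $i<i'<j$, a *column*.

We first show that the row $P_i[x_{ij},x_{ij'}]$ avoids $P_l$ whenever $l\ne i$ and $l\notin[j,j']$. Enlarge $[j,j']$ slightly. By (F4), the larger row contains no contact of $P_l$ and $P_i$. So if $P_l$ meets this row, it contains all of it, and then $x_{ij}$ is a contact of $P_l$ and $P_j$. Varying $i$ slightly gives infinitely many such contacts, which is impossible. The symmetric statement holds for columns.

Suppose that $Q$ contains a row. Shrink $[j,j']$ so that it contains no index of a member used for $Q$. Choose another unused index $i'$ with $i<i'<j$. The row $R=P_{i'}[x_{i'j},x_{i'j'}]$ is disjoint from $Q$.

The columns $P_l[x_{il},x_{i'l}]$, for $j<l<j'$, are pairwise disjoint. Each contains a path $S_l$ from $Q$ to $R$ with no inner vertex on either. By (F1), the ends of $S_l$ move along $Q$ and $R$.

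For $l<l'$, replace the part of $Q$ between $S_l$ and $S_{l'}$ by the detour through $S_l$, $R$ and $S_{l'}$. By (F3), the change $e_{ll'}$ in length is less than $\delta/K$. By (F2), it is a constant $e$. For $l<l'<l''$ we have

$$e=e_{ll'}+e_{l'l''}-e_{ll''}=2w(S_{l'})>0.$$

Making $0,1,\dots,K$ disjoint detours contradicts (1). ∎

**Lemma 3** *There is a system whose parameters include an $s$–$t$ path $Q$ and a common vertex $v$ of its members, together with a vertex $x_j$ moving along $Q$, such that:*

*(a) $Q$ has finitely many contacts with each member, and no $s$–$t$ walk in the union of $Q$ and finitely many members is shorter than $Q$;*

*(b) $P_j$ visits cell $j$ both before and after $v$.*

**Proof.** Take a system of length $D$ with a conflict at $v$. Write $A_j=P_j[s,v]$ and $C_j=P_j[v,t]$. Let $D_0$ be the least length of an $s$–$t$ path in a union of finitely many members; it exists by (1). Call such a path of length $D_0$ a *base*.

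*Step 1: a conflict vertex depending on one index.* We may assume that, for $i<j$, we have $w(A_i)\le w(A_j)$ and the walk $A_iC_j$ is not simple. This is clear if $w(A_j)$ is constant. Otherwise, order the indices so that $w(A_j)$ increases. Then $A_iC_j$ has a nonconstant length below $D$, and it is not a path by (F2).

Let $x_{ij}$ be the first vertex of $A_i$ on $C_j$. It is a contact different from $v$. It is not constant, because $A_j\cap C_j=\{v\}$. The path $A_i[s,x_{ij}]C_j[x_{ij},t]$ has a constant length $D-\delta$, where

$$\delta\ge w(A_i[x_{ij},v])+w(C_j[v,x_{ij}]).$$

If $x_{ij}$ depended on both indices, this path would contain a row, contrary to Lemma 2. So, after reversing the order if necessary, we have a vertex $x_j$ which lies on every $P_i$ with $i<j$.

*Step 2: a conflict vertex on a base.* Fix an index $b$. By indiscernibility, there is a base in the union of finitely many members with indices below $b$. If it contains $x_b$, keep the present system.

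Otherwise, restrict the indices to those below $b$ and replace $v$ by the common vertex $x_b$. Consider the first vertex of the base which lies on $C_j$ for one of these finitely many members. The preceding edge of the base belongs to some $A_i$ and not to $P_j$. So this vertex is a contact of $P_i$ and $P_j$, and it is different from $v$.

In both cases we obtain a contact, again denoted by $x_{ij}$, which lies on a base and is on opposite sides of $v$ on $P_i$ and $P_j$. It is not constant, so we may assume that it depends on $j$.

Put $\delta=D-D_0$. For any $x\in A_i\cap C_j$, the walks $A_jC_i$ and $A_i[s,x]C_j[x,t]$ have length at least $D_0$. Therefore

$$w(A_i[x,v])+w(C_j[v,x])\le 2\delta.\tag{3}$$

In particular, $\delta>0$.

*Step 3: a base containing part of the window.* Fix $i$, and write $R=P_i$ and $y_j=x_{ij}$. After restricting $j$ to a suitable interval, we have a base $Q_j$ through $y_j$. We claim that some base contains a subpath $R[y_j,y_l]$ with $j<l$.

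If $Q_j$ contains no such subpath, then by (F4) it meets the window only in cell $j$. For a vertex $y$ on a base, let $h(y)$ be its distance from $s$ along that base. This number does not depend on the base. Order the indices so that $h(y_j)$ is nondecreasing. For vertices $u,u'$ which lie on bases and occur in this order in the window, put

$$\varepsilon(u,u')=w(R[u,u'])-h(u')+h(u).$$

This quantity is nonnegative and additive along $R$.

For $j<l$, let $u$ be the first vertex of $Q_j$ on $R[y_j,y_l]$, and let $u'$ be the last vertex of $Q_l$ on it. They lie in cells $j$ and $l$, and $h(u)\le h(y_j)\le h(y_l)\le h(u')$. Hence $Q_j[s,u]\,R[u,u']\,Q_l[u',t]$ is a path, of length $D_0+\varepsilon(u,u')$. It is short by (3) and (F3). By (F2), $\varepsilon(u,u')$ is constant.

Compare the pairs $(j,l)$ and $(j',l')$ for $j<j_1<j_2<j'<l'<l$. Additivity gives $\varepsilon(y_{j_1},y_{j_2})=0$. So $Q_{j_1}[s,y_{j_1}]\,R[y_{j_1},y_{j_2}]\,Q_{j_2}[y_{j_2},t]$ has length $D_0$ and is a base. This proves the claim.

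*Step 4: two visits.* Let $Q$ be the base from Step 3. By (3) and Lemma 2, $x_{ij}$ does not depend on $i$; call it $x_j$. Restrict the indices so that $Q$ is a parameter and $x_j$ moves along $Q$. Then (a) holds.

The path $P_j$ contains $x_j$. It also contains $x_l$ for all $l$ on one side of $j$, and $v$ lies between $x_j$ and $x_l$ on $P_j$. The vertex $v$ is not in the window. Hence the component of $P_j\cap Q$ containing $x_l$ ends before reaching $x_j$. By (F4), this end is in cell $j$. It lies on the same side of $v$ as $x_l$, which proves (b). ∎

### 4.3 Chords of a shortest path

Fix $Q$ as in Lemma 3 and put $\Delta=D-w(Q)$. Identify the vertices of $Q$ with their distances from $s$, increasing from left to right. Order the indices so that the cells run from left to right. The lemmas below apply to any system which has $Q$ as a parameter and satisfies (a). They also hold with left and right exchanged.

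A *chord* $E=[a,c]$ is a path with ends $a<c$ on $Q$ which shares no other vertex and no edge with $Q$. It *passes* the vertices strictly between $a$ and $c$, and *crosses* the edges of its *span* $Q[a,c]$. Its *excess* is $e(E)=w(E)-(c-a)$. Substituting it into $Q$ gives a path of length $w(Q)+e(E)$. By (a), chords of members have nonnegative excess.

A member $P$ consists of *steps*, which are chords or edges of $Q$. Each edge $m$ of $Q$ is crossed by an odd number $\nu(m)$ of steps, counting $m$ itself if it is used. Thus $\nu(m)$ is the least odd number which is not below the number of chords of $P$ crossing $m$. We have

$$w(P)=w(Q)+\sum_{E}e(E)+\sum_m(\nu(m)-1)\,w(m).\tag{4}$$

Consequently, no $s$–$t$ path in $Q\cup P$ is longer than $P$. In particular, by (F2), every chord $E_j$ of $P_j$ has a constant excess, written $e(E)$.

In the next lemma we also allow *closed* chords. These are cycles meeting $Q$ in one vertex, and their excess is their length.

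**Lemma 4** *There are no chords $H_j$, possibly closed, which contain a common parameter vertex $u\notin Q$, have pairwise disjoint spans, and have excess at most $\Delta$.*

**Proof.** We use the exchange property of network flows; see [15]. Replace edges by pairs of opposite arcs, and give each vertex outside $Q\cup\{u\}$ capacity one. A chord through $u$ is then an integral flow of value two from $u$ to $Q$.

Take two such flows with disjoint spans. A sign-compatible decomposition of their difference contains a path joining an end of one chord to an end of the other. Add this path to the first flow, subtract it from the second, and discard circulations. We obtain two chords through $u$, each with one end in each of the original spans. Their total length has not increased, and the total length of their spans has strictly increased. So their total excess is strictly smaller.

For $i<j$, let $\mu_{ij}$ be the least excess of a chord through $u$ with one end in the span of $H_i$ and the other in the span of $H_j$. The exchange shows that $\mu_{ij}$ exists and is less than $\Delta$. By (F2), it is a constant $\mu$.

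Now take $i<j<l<m$, and exchange chords attaining $\mu_{ij}$ and $\mu_{lm}$. Each new chord has excess at least $\mu$, while their total excess is below $2\mu$. This is a contradiction. ∎

**Lemma 5** *Let $E_j=[a_j,c_j]$ and $X_j=[b_j,d_j]$ be different chords of $P_j$ with $c_j\le d_j$. It is impossible that, for $i<j$,*

$$\max(a_i,b_i)<b_j<c_i<d_j.$$

**Proof.** Suppose that these inequalities hold. Both $E_i$ and $X_i$ cross all edges between $\max(a_i,b_i)$ and $c_i$. By (4),

$$B_{ij}:=e(E)+e(X)+2(c_i-b_j)<\Delta.$$

Follow $Q$ to $a_i$, then $E_i$, then $Q$ backwards to $b_j$, then $X_j$, and then $Q$ to $t$. This walk has length $w(Q)+B_{ij}$, which is not constant. By (F2), it is not a path. Hence $E_i$ and $X_j$ share an inner vertex.

For a common vertex $z$, put $\alpha=a_i+w(E_i[a_i,z])$ and $\beta=b_j+w(X_j[b_j,z])$. The four walks which switch between the two chords at $z$ have the following excesses.

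| Ends | Excess |
|---|---|
| $a_i,\ d_j$ | $e(X)+\alpha-\beta$ |
| $b_j,\ c_i$ | $e(E)+\beta-\alpha$ |
| $a_i,\ b_j$ | $\alpha+\beta-2b_j$ |
| $c_i,\ d_j$ | $e(E)+e(X)+2c_i-\alpha-\beta$ |

All four are nonnegative by (a). The first two sum to at most $B_{ij}$, and the last two sum to $B_{ij}$. So each is at most $B_{ij}$.

Let $z$ be the first vertex of $X_j$ on $E_i$. The second and third walks are then chords. By (F2), both $\beta-b_j$ and $\alpha-b_j$ are constant. Thus $z=z_j$ does not depend on $i$. Its value of $\alpha$ is the same on all $E_i$ with $i<j$, and this value increases with $j$.

Next, let $z$ be the last vertex of $E_i$ on $X_j$. The second and fourth walks are then chords, so $\alpha-c_i$ is constant. Thus this vertex $z'_i$ does not depend on $j$. On $E_i$ it follows all the vertices $z_j$ with $j>i$.

Fix indices $p<q$ and put $u=z_q$. The vertex $u$ lies on every $E_j$ with $j<q$. Substituting these chords into $Q$ gives a system of length less than $D$. By (2), $E_j[a_j,u]$ and $E_p[u,c_p]$ meet only in $u$.

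For $p<j<q$, define $H_j$ as follows. Follow $E_j$ from $a_j$ to $u$. Continue along $E_p$ until it first meets $X_j$, which happens at the latest at $z'_p$. Then follow $X_j$ backwards to $b_j$. This is a chord through $u$, closed if $a_j=b_j$.

Let $\alpha,\beta$ refer to the vertex at which $H_j$ switches from $E_p$ to $X_j$. The vertex $u$ has the same value of $\alpha$ on $E_j$ and on $E_p$. Therefore

$$e(H_j)=\alpha+\beta-2\max(a_j,b_j)\le B_{pj}<\Delta.$$

If $a_j=b_j$, this contradicts Lemma 4. Otherwise, substituting $H_j$ into $Q$ gives a system of length less than $D$. For $p<i<j<q$, the vertex $z_j$ lies between $a_i$ and $u$ on $H_i$, and between $u$ and $b_j$ on $H_j$. This is a conflict, contrary to (2). ∎

The next lemma is a form of the classical construction of two disjoint paths from a chain of overlapping chords.

**Lemma 6** *Let $E_j=[a_j,c_j]$ be a chord of $P_j$, and let $b_j$ be a vertex of $Q$ with $a_j<b_j<c_j$. Suppose that every vertex in $(b_j,c_j]$ is passed by a chord of $P_j$ whose left end is at least $b_j$. Then $Q\cup P_j$ contains an $s$–$t$ path which follows $Q$ to $a_j$, takes $E_j$, moves by leftward steps to $b_j$, moves by rightward steps to a first vertex beyond $c_j$, and follows $Q$ to $t$. Moreover, $c_j-b_j$ is constant.*

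**Proof.** Direct from left to right the edges of $Q[b_j,c_j]$ and the chords of $P_j$ with left end in $[b_j,c_j)$. Identify all vertices beyond $c_j$ into one vertex $t'$.

A vertex other than $b_j$ which separates $b_j$ from $\{c_j,t'\}$ would lie in $(b_j,c_j]$. The hypothesis excludes this. By Menger's theorem, there are directed paths from $b_j$ to $c_j$ and to $t'$ which share only $b_j$. They give the required path.

This path is short. By (4), its length is $w(Q)+2(c_j-b_j)$ plus a constant sum of excesses. Now apply (F2). ∎

In particular, if $P_j$ has chords $[a_j,c_j]$ and $[b_j,d_j]$ with $a_j<b_j<c_j<d_j$, then $c_j-b_j$ is constant. We say that such chords *interlace*.

**Lemma 7** *Consider a window on $Q$. Suppose that no chord of $P_j$ has one end before the window and the other after it. Then $P_j$ crosses each edge of the window outside cell $j$ exactly once.*

**Proof.** By symmetry, suppose that the cells run from left to right and that an edge $m$ to the right of cell $j$ is crossed at least three times. At least two chords cross $m$. By (F4), each has its left end in cell $j$ and its right end after the window. Their left ends therefore increase with $j$.

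We claim that one of their right ends also increases with $j$. If two of the chords interlace, this follows from Lemma 6. Otherwise their spans are nested. Omitting the subscript $j$, let $O=[a,d]$ be the outermost chord and $I=[b,c]$ the next one.

Call the right side *open* if every vertex of $[c,d]$ is passed by a chord of $P_j$ other than $O$. Define openness of the left side in the same way, using $[a,b]$.

At least one side is open. Otherwise, take $y'\in[a,b]$ and $y\in[c,d]$ which are passed by no chord other than $O$. Consider the steps of $P_j$, other than $O$, with both ends in $[y',y]$. They include $I$, and they cross every edge of $Q$ an even number of times. So they form a nonempty graph with even degrees. This is impossible within a path.

If $c=d$, then both steps of $P_j$ at this vertex lead to the left. Some chord must then pass it, and the right side is open. Likewise, the left side is open if $a=b$. The two equalities cannot both hold, because $O$ and $I$ would form a cycle.

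It follows that either the right side is open and $a<b$, or the left side is open and $c<d$. In the first case, a chord other than $O$ which passes a vertex of $[c,d]$ has left end at least $b$, by the choice of $O$ and $I$. The vertices of $(b,c)$ are passed by $I$. So Lemma 6, applied to $O$, shows that $d-b$ is constant. In the second case, its mirror image shows that $c-a$ is constant. This proves the claim.

Take a chord crossing $m$ whose right end increases, and any other chord crossing $m$. Name them $[a_j,c_j]$ and $[b_j,d_j]$ so that $c_j\le d_j$. Then $\max(a_i,b_i)<b_j<c_i<d_j$ for $i<j$, contrary to Lemma 5. ∎

### 4.4 Completion of the proof

Take the system of Lemma 3. Let $[p,q]$ be the smallest interval containing the two visits in (b) and all ends of chords of $P_j$ in cell $j$. Call a chord $[a,c]$ of $P_j$ a *jump* if $a<p$ and $c>q$. By (F4), its ends lie before and after the window.

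Let $y$ be the first vertex after $q$ which is passed by no chord of $P_j$ other than jumps. Let $y'$ be the last such vertex before $p$. They exist because $s$ and $t$ are never passed. Two cases remain.

*Case (1): some jump has an end in $(y',y)$.* By symmetry, let it be $E_j=[a_j,c_j]$ with $c_j<y$. Among the chords of $P_j$ which are not jumps and end to the right of $q$, let $b_j$ be the smallest left end. By the choice of $y$, we have $b_j\in[p,q]$, and the hypothesis of Lemma 6 holds.

Let $P'_j$ be the path given by that lemma. Since $b_j$ lies in cell $j$ and $c_j-b_j$ is constant, $c_j$ increases with $j$.

Let $X_j=[b'_j,d_j]$ be the chord by which $P'_j$ passes $c_j$. It interlaces $E_j$. Hence $c_j-b'_j$ is constant, and $b'_j$ increases too.

If $b'_j<c_i$ for $i<j$, the chords $E_j$ and $X_j$ contradict Lemma 5. Otherwise $c_i\le b'_j<c_j$ for all $i<j$. Then $b'_j$ lies in cell $j$ of the window of the moving vertex $c_j$. The chord $X_j$ is the only chord of $P'_j$ ending beyond $c_j$, so Lemma 7 applies to $P'_j$ and this window. But $P'_j$ crosses the edges between $c_i$ and $c_{i'}$ three times, for $i<i'<j$. This is a contradiction.

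*Case (2): no jump has an end in $(y',y)$.* Every step of $P_j$ with an end in $(y',y)$ then has both ends in $[y',y]$. Hence these steps form a single subpath between $y'$ and $y$. It contains both visits to cell $j$, and therefore contains $v$.

Extend this subpath by $Q[s,y']$ and $Q[y,t]$. We obtain a short path $P'_j$ without jumps. By Lemma 7, it crosses each edge of the window outside cell $j$ once. So all vertices of $Q$ which it meets between the two visits lie in cell $j$.

The vertex $v$ is not in the window. It is therefore an inner vertex of a chord with both ends in cell $j$. These chords contradict Lemma 4.

We have proved that $N(K,\gamma)$ exists. It remains to show that it is computable. A counterexample with $N$ paths may be taken to be the union of these paths. After suppressing the vertices of degree two other than $s,t,v$, it is a multigraph whose size is bounded computably in $N$ and $\gamma$. For each such multigraph and each choice of paths, the conditions on the edge lengths and on $D$ are a Boolean combination of linear inequalities. The existence of a counterexample is thus decidable for each $N$, and the least $N$ without one can be found by search. ∎

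## 5 Conclusions and extensions

In undirected graphs with positive lengths, Path-Gaps is fixed-parameter tractable in the measure of the gaps, although it is NP-hard when this measure is only polynomially bounded. Neither the size of the edge lengths nor the positions of the gaps affect the number of arithmetic operations in our bound.

Theorem 2 has three further consequences for the same class of graphs.

1. The gaps may be arbitrarily long, provided that the parameter is the number of distinct path lengths below the optimum (all path lengths, if there is no solution). It suffices to solve Next repeatedly until an allowed length appears.
2. The exact path problem with target $V$ is fixed-parameter tractable in the number of distinct path lengths below $V$.
3. The $k$ smallest distinct cycle lengths, and a shortest cycle avoiding $k$ given lengths, can be found in fixed-parameter time. Apply Statement 1 to $G-st$ for each edge $st$, and merge the results.

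The ranking of distinct objective values has also been studied for spanning trees by Mayr and Plaxton [13], and for perfect matchings by El Maalouly, Haslebacher, Taubner and Wulf [7]. For those structures the exact problem has a pseudo-polynomial algorithm, randomized in the case of matchings. For simple paths, Proposition 1 excludes such an algorithm unless P = NP.

Our result classifies the problem and does not give a practical method, because $f$ comes from Ramsey-type arguments. We do not know whether $2^{O(k)}n^{O(1)}$ operations suffice, which would match Proposition 1. The proofs traverse subpaths in both directions and use the strict positivity of the lengths. They do not cover directed graphs or edges of length zero.
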